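\documentclass{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pol}{\mathbb{P}}
\newcommand{\hpol}{\mathbb{H}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of unisolvency for the polynomial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial kernels $(a+\langle x,y\rangle)^p$ may have singular kernel matrices even on distinct points. Elefante, Erb, Marchetti, Perracchione, Poggiali and Santin proved that any $N$ distinct points of $\R^d$ belong to a unisolvent set for the polynomials of degree $p\geq d(N-1)$, and deduced that the kernel matrix is then invertible for $a>0$.

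This note proves both statements in the opposite order. Invertibility follows from a recurrence in the degree, which lets us remove the points one at a time, and the unisolvent set is then obtained by completing a basis. The kernel is never expanded in monomials, and no Vandermonde matrices, Lagrange polynomials or hyperplanes are needed. The argument works in the whole optimal range $p\geq N-1$, which is known from other methods, and it extends to $a=0$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Kernels are a standard tool both in scattered data approximation \cite{Wendland2005} and in machine learning \cite{Schoelkopf2002}. Given a kernel $k$ on $\Omega\subset\R^d$ and distinct points $X_N:=\{x_i\}_{i=1}^N\subset\Omega$, one looks for an interpolant of the form $\sum_{j=1}^N c_jk(\cdot,x_j)$. Its coefficients exist and are unique for all data exactly when the kernel matrix $(k(x_i,x_j))_{i,j=1}^N$ is invertible.

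For the polynomial kernels $k_{a,p}(x,y):=(a+\langle x,y\rangle)^p$ this depends on the points and on the degree. The main theorem of Elefante et al.\ \cite[Theorem 8]{Elefante2022} states that, if $a>0$ and $p\geq d(N-1)$, then $X_N$ can be completed to a unisolvent set for the polynomials of degree at most $p$, and the kernel matrix on $X_N$ is invertible. Their proof places $d$ suitable hyperplanes through each point, applies a theorem of Chung and Yao \cite{Chung1977} to the intersections, and passes to the kernel through a Vandermonde factorization.

Two shorter routes can be assembled from the literature, and both require only $p\geq N-1$. The first one, which is the simplest that we know, begins with the classical construction of Lagrange polynomials for $X_N$ as products of $N-1$ affine factors. These show that the $N\times\binom{d+p}{d}$ Vandermonde matrix $V$ has full row rank, see e.g.\ \cite[Lemmas 2.2 and 2.6]{Friedland2026}. The multinomial theorem then writes the kernel matrix as $VDV^T$ with a positive diagonal matrix $D$, from which invertibility follows \cite[Lemma 4 and Proposition 6]{Elefante2022}. Finally the point set is enlarged, as in \cite[Lemma 5]{Elefante2022} or \cite[Lemma 2.2]{Hakopian2015}.

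The second route obtains invertibility from the work of Horn and Yang \cite{Horn2020} on entrywise products, which we quote from \cite[Proposition 2.3]{Damm2022} and \cite[Theorem 1]{Horn2026}. If a positive semidefinite matrix of order $N\geq2$ has pairwise linearly independent columns, then its entrywise powers with integer exponent $p\geq N-1$ are positive definite. This applies to the Gram matrix of the vectors $(\sqrt a,x_i)$. It can be derived by iterating their general criterion, which guarantees the definiteness of an entrywise product in terms of the rank of one factor and the Kruskal rank of the other.

Our contribution is thus a simpler proof, and not a new bound. It is closest to the second route, since it also lowers the degree and the number of points together, but the general criterion is replaced by the subtraction of two null vectors. Both ideas behind it are classical. The recurrence \eqref{eq:recurrence} is an instance of the usual computation proving Schur's product theorem \cite{Schur1911}, and the subtraction is the one used in the Dedekind--Artin proof of the linear independence of characters \cite{Artin1944}. The final enlargement is the standard one. None of the cited results is used in the proofs.

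After fixing the notation in Section \ref{sec:background}, we prove the theorem in Section \ref{sec:unisolvent}. Section \ref{sec:extensions} treats the case $a=0$ and the optimality of the degree, and Section \ref{sec:conclusions} compares the proof with the earlier ones.

\section{Background on polynomials and kernel matrices}\label{sec:background}

\subsection{Polynomial spaces}
For $d\in\N$ and $p\in\N_0$, let $\pol_p^d$ be the space of polynomials on $\R^d$ of degree at most $p$, whose dimension is $M_p^d:=\binom{d+p}{d}$, and let $\hpol_p^d$ be the subspace of homogeneous polynomials of degree $p$. Their restrictions to a set $\Omega\subset\R^d$ form the spaces $\pol_p^d(\Omega)$ and $\hpol_p^d(\Omega)$.

We call $\Omega$ \emph{$\pol_p^d$-determining} if no nonzero element of $\pol_p^d$ vanishes on all of $\Omega$, i.e., if the restriction $\pol_p^d\to\pol_p^d(\Omega)$ is an isomorphism. Every set with an interior point has this property.

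\subsection{Kernel matrices}
Given $a\geq0$ and $x_1,\dots,x_N\in\R^d$, we write $x_i^{(\ell)}$ for the $\ell$-th coordinate of $x_i$ and set
\begin{equation*}
A_p:=\big((a+\langle x_i,x_j\rangle)^p\big)_{i,j=1}^N,\quad p\in\N_0,
\qquad\quad
D_\ell:=\diag\big(x_1^{(\ell)},\dots,x_N^{(\ell)}\big),\quad 1\leq\ell\leq d.
\end{equation*}
Here $k_{a,0}:=1$, so that $A_0$ is the matrix of all ones. Recall that, for a symmetric positive semidefinite matrix $B$, the equality $u^TBu=0$ implies $Bu=0$, as one sees by writing $B=C^TC$.

\section{Existence of unisolvent sets}\label{sec:unisolvent}
It is convenient to describe unisolvency through the evaluation functionals $\delta_x:f\mapsto f(x)$.

\begin{definition}[Unisolvent set]\label{def:unisolvent}
Let $U$ be a finite dimensional space of functions on $\Omega$. A finite set $Y\subset\Omega$ is $U$-unisolvent if any data on $Y$ are interpolated by exactly one element of $U$ or, equivalently, if the functionals $\delta_y$, $y\in Y$, form a basis of the dual space $U^*$.
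\end{definition}

We first relate the null vectors of the kernel matrices of two consecutive degrees.

\begin{lemma}\label{lemma:recurrence}
For $a\geq 0$ all the matrices $A_p$ are positive semidefinite. If $p\geq1$ and $A_pc=0$, then the vectors $ac,D_1c,\dots,D_dc$ belong to $\ker A_{p-1}$.
\end{lemma}
\begin{proof}
Splitting off one factor $a+\sum_{\ell}x_i^{(\ell)}x_j^{(\ell)}$ from each entry of $A_p$ gives
\begin{equation}\label{eq:recurrence}
A_p=aA_{p-1}+\sum_{\ell=1}^d D_\ell A_{p-1}D_\ell .
\end{equation}
Since $A_0$ is positive semidefinite, so is every $A_p$. If $A_pc=0$, the nonnegative numbers $a\,c^TA_{p-1}c$ and $(D_\ell c)^TA_{p-1}(D_\ell c)$ add up to zero by \eqref{eq:recurrence}. Hence they all vanish, and the claim follows.
\end{proof}

This is all that we need for the main result.

\begin{theorem}\label{thm:existence}
Let $a>0$, let $X_N\subset\Omega\subset\R^d$ consist of $N$ distinct points, and let $p\geq N-1$.
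\begin{enumerate}[(i)]
\item\label{item:invertible} The kernel matrix $A_p$ of $k_{a,p}$ on $X_N$ is invertible.
\item\label{item:completion} There is a $\pol_p^d(\Omega)$-unisolvent set $Y$ with $X_N\subset Y\subset\Omega$. If $\Omega$ is $\pol_p^d$-determining, then $Y$ has $M_p^d$ points and is $\pol_p^d$-unisolvent.
\end{enumerate}
\end{theorem}
\begin{proof}
\eqref{item:invertible} We use induction on $N$. The diagonal entries of $A_p$ are positive, which settles the case $N=1$. Let $N\geq2$ and $A_pc=0$. By Lemma \ref{lemma:recurrence} and since $a>0$, for each $\ell$ we have
\begin{equation}\label{eq:subtraction}
u:=D_\ell c-x_N^{(\ell)}c\in\ker A_{p-1},\qquad\text{where }u_i=c_i\big(x_i^{(\ell)}-x_N^{(\ell)}\big).
\end{equation}
As $u_N=0$, the vector $(u_1,\dots,u_{N-1})^T$ is annihilated by the kernel matrix of $k_{a,p-1}$ on $x_1,\dots,x_{N-1}$, which is invertible by induction. Thus $u=0$ for each $\ell$, that is, $c_i(x_i-x_N)=0$ for all $i$. The points being distinct, we get $c_1=\dots=c_{N-1}=0$, and the last equation of $A_pc=0$ gives $c_N=0$.

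\eqref{item:completion} Let $U:=\pol_p^d(\Omega)$. The functionals $\delta_{x_1},\dots,\delta_{x_N}\in U^*$ are linearly independent, because their values on the functions $k_{a,p}(\cdot,x_j)\in U$ form the invertible matrix $A_p$. The functionals $\delta_x$, $x\in\Omega$, span $U^*$, because only $0\in U$ is annihilated by all of them. Completing the first family to a basis with elements of the second gives $Y$. If $\Omega$ is $\pol_p^d$-determining, restriction identifies $\pol_p^d$ with $U$, which proves the last assertion.
\end{proof}

\begin{remark}\label{rem:omega}
Since $d(N-1)\geq N-1$, the theorem covers all the degrees of \cite[Theorem 8]{Elefante2022}. That result is stated with the $M_p^d$ unisolvent points in $\Omega$, while its proof constructs them in $\R^d$. The completion in $\R^d$ is the case $\Omega=\R^d$ of \eqref{item:completion}. For the completion inside $\Omega$ our assumption is necessary, since any set containing a $\pol_p^d$-unisolvent set is $\pol_p^d$-determining. For example, a segment in the plane contains no such set if $p\geq1$. Hence \eqref{item:completion} gives this conclusion for every $\Omega$ for which it is true, and \eqref{item:invertible} needs no assumption on $\Omega$.
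\end{remark}

\section{Homogeneous kernels and sharpness}\label{sec:extensions}
It is asked in \cite[Remark 9]{Elefante2022} what happens for $a=0$, and whether the bound $d(N-1)$ is sharp. For $a=0$ the invertibility criterion is again contained in \cite{Horn2020}, and we recover it by changing only the vector \eqref{eq:subtraction}.

\begin{proposition}\label{prop:homogeneous}
Let $X_N\subset\Omega$ and $p\geq\max\{1,N-1\}$. The kernel matrix of $k_{0,p}$ on $X_N$ is invertible if and only if the points are nonzero and no two of them are proportional. In this case $X_N$ is contained in an $\hpol_p^d(\Omega)$-unisolvent subset of $\Omega$.
\end{proposition}
\begin{proof}
A zero point gives a zero row of $A_p$, and proportional points give proportional rows, so the condition is necessary.

We prove that it is sufficient for all $p\geq N-1$ by induction on $N$. The diagonal of $A_p$ is positive, which settles $N=1$. If $N\geq2$ and $A_pc=0$, Lemma \ref{lemma:recurrence} gives for all $1\leq\ell,m\leq d$ that
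\begin{equation*}
u:=x_N^{(m)}D_\ell c-x_N^{(\ell)}D_mc\in\ker A_{p-1},\qquad\text{where }u_i=c_i\big(x_i^{(\ell)}x_N^{(m)}-x_i^{(m)}x_N^{(\ell)}\big).
\end{equation*}
Again $u_N=0$, and so $u=0$ by induction. For $i<N$ the vectors $x_i$ and $x_N$ are linearly independent, so the last bracket is nonzero for some $\ell,m$. Hence $c_i=0$ for $i<N$, and then $c_N=0$.

The proof of Theorem \ref{thm:existence}\eqref{item:completion} now applies with $U:=\hpol_p^d(\Omega)$, since $k_{0,p}(\cdot,x_j)\in U$.
\end{proof}

\begin{remark}
The bound $p\geq N-1$ in Theorem \ref{thm:existence} is optimal in every dimension. Take distinct collinear points $x_i:=z+t_iv$ and $p\leq N-2$. Each $f\in\pol_p^d$ is a univariate polynomial of degree at most $p$ along the line, so the vectors $(f(x_i))_{i=1}^N$ form a space of dimension at most $p+1<N$. This space contains the columns of $A_p$, which is therefore singular. Moreover, some data on $X_N$ cannot be interpolated from $\pol_p^d$, so no unisolvent set contains $X_N$. For $d\geq2$, choosing $z$ and $v$ linearly independent gives the same conclusion for Proposition \ref{prop:homogeneous}.
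\end{remark}

\section{Conclusions}\label{sec:conclusions}
We obtained the existence theorem of \cite{Elefante2022}, with the optimal degree, from the identity \eqref{eq:recurrence}, the subtraction \eqref{eq:subtraction}, and the completion of a basis.

Compared with the original proof, the hyperplanes, the discussion of their mutual position and the theorem of Chung and Yao have disappeared. Compared with the route through entrywise products, no general rank theorem is required. The route through Lagrange polynomials is also short, and it shares the final completion with ours. However, it must first solve a polynomial interpolation problem, and then transfer the solution to the kernel through the multinomial expansion and a feature space of dimension $M_p^d$. Here these two steps are replaced by one induction on the kernel matrices themselves, and the solvability of the polynomial problem comes out as a consequence.

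The argument is purely qualitative. It does not locate the added points, and it gives no bounds on the conditioning such as those proved for Vandermonde matrices in \cite{Friedland2026}.

\begin{thebibliography}{10}

\bibitem{Artin1944}
E.~Artin.
\newblock {\em Galois Theory}, volume~2 of {\em Notre Dame Mathematical Lectures}.
\newblock University of Notre Dame, second edition, 1944.

\bibitem{Chung1977}
K.~C. Chung and T.~H. Yao.
\newblock On lattices admitting unique {L}agrange interpolations.
\newblock {\em SIAM J. Numer. Anal.}, 14(4):735--743, 1977.

\bibitem{Damm2022}
T.~Damm and N.~Dietrich.
\newblock Hadamard powers and kernel perceptrons.
\newblock {\em arXiv:2207.08853}, 2022.

\bibitem{Elefante2022}
G.~Elefante, W.~Erb, F.~Marchetti, E.~Perracchione, D.~Poggiali, and G.~Santin.
\newblock Interpolation with the polynomial kernels.
\newblock {\em Dolomites Res. Notes Approx.}, 15(4):45--60, 2022.
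\newblock Statements are numbered as in arXiv:2212.07658.

\bibitem{Friedland2026}
O.~Friedland and Y.~Yomdin.
\newblock Geometry-driven conditioning of multivariate {V}andermonde matrices in high-degree regimes.
\newblock {\em arXiv:2601.13915}, 2026.

\bibitem{Hakopian2015}
H.~Hakopian and S.~Toroyan.
\newblock On the uniqueness of algebraic curves passing through $n$-independent nodes.
\newblock {\em arXiv:1510.05211}, 2015.

\bibitem{Horn2026}
R.~A. Horn, S.~Luo, H.~Xu, and Z.~Yang.
\newblock Positivity of a {H}adamard product.
\newblock {\em arXiv:2604.19602}, 2026.

\bibitem{Horn2020}
R.~A. Horn and Z.~Yang.
\newblock Rank of a {H}adamard product.
\newblock {\em Linear Algebra Appl.}, 591:87--98, 2020.

\bibitem{Schoelkopf2002}
B.~Sch{\"o}lkopf and A.~Smola.
\newblock {\em Learning with Kernels}.
\newblock The MIT Press, 2002.

\bibitem{Schur1911}
J.~Schur.
\newblock Bemerkungen zur {T}heorie der beschr{\"a}nkten {B}ilinearformen mit unendlich vielen {V}er{\"a}nderlichen.
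\newblock {\em J. Reine Angew. Math.}, 140:1--28, 1911.

\bibitem{Wendland2005}
H.~Wendland.
\newblock {\em Scattered Data Approximation}.
\newblock Cambridge University Press, Cambridge, 2005.

\end{thebibliography}

\end{document}
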